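\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\impl}{\rightarrow}
\newcommand{\init}{\mathrm{init}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\clk}{\mathrm{clk}}
\newcommand{\OAG}{\mathrm{OAG}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Th}{\mathrm{Th}}

\title{The Interpolation Rank of Linear Horn Formula Equations}
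\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valid linear Horn formula equation has a least and a greatest solution in least fixed-point logic, and every first-order solution is an interpolant between the two.
We ask how far the existence of interpolants is from the existence of a solution.
An interpolant splits an equation into two new ones, so interpolation can be iterated, which leads to an ordinal rank.
The iteration can be continued forever iff the equation has a real-valued solution.
Our main result is a dichotomy for complete theories of ordered abelian groups with a positive constant and arbitrary further structure.
Either interpolation can be continued forever for every valid equation, or this property is $\Sigma^1_1$-hard, does not imply solvability, and every computable ordinal is a rank.
Linear integer arithmetic, linear real arithmetic and the theory of real closed fields are of the second kind.
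In these three theories the property is $\Sigma^1_1$-complete and the ordinal ranks are exactly the computable ordinals.
We also give two conditions under which iterated interpolation does yield a solution.
\end{abstract}

\section{Introduction}

Interpolation is one of the main tools for solving constrained Horn clauses, see~\cite{Ruemmer26} for a survey.
For clause sets without recursion the connection is exact: solving them amounts to computing Craig interpolants of various shapes~\cite{Ruemmer13a,Gupta14}.
In the presence of recursion a clause set may be satisfied by suitable relations although no such relations are first-order definable, see, e.g.,~\cite[Appendix~E]{Ruemmer13b}.
In the terminology of formula equations, it may be valid without being solvable.

Hetzl and Kloibhofer~\cite{Hetzl21} found a connection with interpolation that covers recursive clauses.
Their fixed-point theorem, which has since been extended to abstract semantics~\cite{Hetzl25}, gives every valid linear Horn formula equation a least solution $\mu$ and a greatest solution $\nu$ in least fixed-point logic FO[LFP].
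A first-order solution $\chi$ therefore satisfies $\mu\impl\chi$ and $\chi\impl\nu$.
On this basis they describe solving as equivalent to finding a fixed-point free interpolant between $\mu$ and $\nu$, see the remarks following Theorem~11 and Corollary~15 of~\cite{Hetzl21}.
Their theorem provides one direction of this equivalence.

In this paper we study the other direction: \emph{how much interpolation does it take to guarantee a solution?}
It is easy to see that one interpolant is not enough.
But an interpolant can serve as a new end condition and as a new initial condition.
It thus produces two valid equations, for which we can ask for interpolants again.
A solution answers all of these requests at once.
We measure how long the requests can be answered by an ordinal, the \emph{interpolation rank}, which is $\infty$ if they can be answered forever.
This gives the implications
\[
\text{solvable}\ \Rightarrow\ \text{rank }\infty\ \Rightarrow\ \cdots\ \Rightarrow\ \text{rank}\geq\omega\ \Rightarrow\ \cdots\ \Rightarrow\ \text{rank}\geq 1\ \Rightarrow\ \text{valid},
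\]
where rank $\geq 1$ says that there is an interpolant between $\mu$ and $\nu$.

Our main result concerns complete theories of ordered abelian groups with a positive constant and arbitrary further structure.
In such a theory either all valid equations have rank $\infty$, or every computable ordinal is a rank, having rank $\infty$ is $\Sigma^1_1$-hard, and some equation of rank $\infty$ is unsolvable.
In particular, rank $\infty$ implies solvability in such a theory only if validity already does.
The second alternative holds whenever the theory is decidable, and then having rank $\infty$ is $\Sigma^1_1$-complete.
For comparison, solvability in a decidable theory is computably enumerable, and so is the existence of polyhedral invariants for linear programs, whose undecidability was recently shown in~\cite{Monniaux26}.

Section~\ref{sec.prelim} fixes the notation and deals with a single interpolant.
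In Section~\ref{sec.rank} we introduce the rank and characterise rank $\infty$ by real-valued solutions, using a classical argument of Urysohn and Nachbin.
Section~\ref{sec.main} contains the proof of the dichotomy, and Section~\ref{sec.app} applies it to concrete theories.
In Section~\ref{sec.pos} we show that iterated interpolation does yield a solution if there are few types or, over the ordered group of integers and o-minimal expansions of the ordered group of reals, if the interpolants are instances of one template.
Related work in topology and dynamics is discussed in the conclusion.

\section{Solutions and interpolants}\label{sec.prelim}

Throughout, $T$ is a consistent first-order theory.
Formulas are first-order and have no parameters unless we say otherwise.
An \emph{equation} will always be a linear Horn formula equation, that is, a sentence $\exists X_1\cdots\exists X_r\,\psi$ where $\psi$ is the universal closure of a finite conjunction of base clauses, induction clauses and end clauses
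\[
\varphi\impl X_j(\bar s),\qquad \varphi\land X_i(\bar t)\impl X_j(\bar s),\qquad \varphi\land X_i(\bar t)\impl\bot ,
\]
whose constraints $\varphi$ contain no predicate variables.
It is \emph{valid in $T$} if it is true in all models of $T$.
A \emph{solution in $T$} is a tuple of formulas whose substitution for $X_1,\ldots,X_r$ turns $\psi$ into a consequence of $T$.

We read an equation $E$ as a transition system.
A \emph{state} in a structure $\calM$ is an expression $X_i(\bar a)$ where $\bar a$ is a tuple from $\calM$ whose length is the arity of $X_i$.
A \emph{state formula} is a tuple $\chi=(\chi_1,\ldots,\chi_r)$ of formulas of the corresponding arities.
It defines a set of states in every structure, and we often identify it with that set.
Inclusions between state formulas are meant to hold in all models of $T$.
The instances of base, induction and end clauses with a true constraint determine, respectively, the \emph{initial states}, the \emph{transitions} and the \emph{error states}.
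We write $\init$ for the state formula defining the initial states and $\safe$ for the one defining the complement of the error states.
A \emph{path} is a finite, possibly empty, sequence of consecutive transitions.

In these terms the FO[LFP]-formulas of~\cite[Section~3]{Hetzl21} have the following meaning: $\mu$ defines the states which are reachable from an initial state, and $\nu$ defines the states from which no error state is reachable.
The equation is true in $\calM$ iff no path in $\calM$ leads from an initial state to an error state.

\begin{definition}
An \emph{interpolant} of $E$ in $T$ is a state formula $\chi$ with $\mu\subseteq\chi\subseteq\nu$ in all models of $T$.
For state formulas $\alpha,\beta$ we write $\alpha\prec\beta$ if, in all models of $T$, every path which starts in $\alpha$ ends in $\beta$.
\end{definition}

Note that $\alpha\prec\beta$ implies $\alpha\subseteq\beta$, so $\prec$ is transitive.
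Moreover,
\[
\begin{array}{lcl}
E\text{ is valid} &\text{iff}& \init\prec\safe,\\
\chi\text{ is an interpolant} &\text{iff}& \init\prec\chi\prec\safe,\\
\chi\text{ is a solution} &\text{iff}& \init\prec\chi\prec\chi\prec\safe.
\end{array}
\]
The statement $\alpha\prec\beta$ says that $T$ proves a certain computable sequence of sentences, one for each path length.
In particular, for $T=\Th(\calM)$ it suffices to check it in $\calM$.

\begin{example}\label{ex.parabola}
Let $T=\Th(\Int,0,1,+,-,<)$ be linear integer arithmetic and consider the clauses
\[
X(0,0),\qquad X(x,y)\leftrightarrow X(x+1,y+x),\qquad y\neq 0\land X(0,y)\impl\bot,
\]
where the equivalence stands for two induction clauses.
In $\Int$, both $\mu$ and $\nu$ define the set $\{(x,y)\mid 2y=x(x-1)\}$.
This set is not definable since its projection to $y$ is not ultimately periodic.
So the equation is valid and has no interpolant.
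\end{example}

Given $E$, let $E^2$ consist of the base and induction clauses of $E$, of copies of its induction and end clauses in fresh predicate variables $X'_1,\ldots,X'_r$, and of the clauses
\[
\neg\safe_i(\bar x)\land\init_j(\bar y)\land X_i(\bar x)\impl X'_j(\bar y)\qquad\text{for }1\leq i,j\leq r.
\]

\begin{proposition}\label{prop.double}
$E^2$ has an interpolant in $T$ iff $E$ is valid in $T$, and $E^2$ is solvable in $T$ iff $E$ is solvable in $T$.
\end{proposition}
\begin{proof}
If $E$ is valid, then no primed state is reachable from an initial state of $E^2$, and no error state of $E^2$ is reachable from an unprimed state.
So the set of unprimed states is an interpolant.
If $E$ is not valid, then running twice through a path to an error state shows that $E^2$ is not valid.

If $\chi$ solves $E$, then $(\chi,\bot)$ solves $E^2$.
Conversely, let $(\chi,\chi')$ solve $E^2$.
In the models in which $\chi$ contains no error state of $E$, it satisfies the clauses of $E$.
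In all other models $\chi'$ contains the initial states of $E$ and hence satisfies these clauses.
This case distinction is expressed by a sentence, so $E$ is solvable.
\end{proof}

Applied to Example~\ref{ex.parabola}, this gives an unsolvable equation with an interpolant.
However, the difficulty has only been postponed, since the interpolant cuts $E^2$ into two parts which are as hard as $E$.
It is therefore natural to require interpolants for the parts too.

\section{The interpolation rank}\label{sec.rank}

For state formulas $\alpha,\beta$ let $E[\alpha,\beta]$ be the equation with the induction clauses of $E$, the base clauses $\alpha_i(\bar x)\impl X_i(\bar x)$ and the end clauses $\neg\beta_i(\bar x)\land X_i(\bar x)\impl\bot$.
It has the same relation $\prec$ as $E$ and is valid iff $\alpha\prec\beta$.
Thus $\chi$ is an interpolant of $E$ iff both $E[\init,\chi]$ and $E[\chi,\safe]$ are valid.

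\begin{definition}
For an equation $E$ and a theory $T$ define relations $\prec_\xi$ for all ordinals $\xi$ as follows.
The relation $\prec_0$ is $\prec$.
We let $\alpha\prec_{\xi+1}\beta$ if there is a state formula $\chi$ with $\alpha\prec_\xi\chi\prec_\xi\beta$, and we take intersections at limit ordinals.
The intersection of all $\prec_\xi$ is written $\prec_\infty$.

If $E$ is valid in $T$, then its \emph{interpolation rank} $\rk_T(E)$ is $\infty$ if $\init\prec_\infty\safe$, and otherwise it is the largest $\xi$ with $\init\prec_\xi\safe$.
\end{definition}

Transitivity gives ${\prec_1}\subseteq{\prec_0}$, and by induction the whole sequence is decreasing.
Since we take intersections at limits, the rank is well-defined.
We regard $\infty$ as larger than all ordinals.
A relation $R$ is called \emph{dense} if $R\subseteq R\circ R$.

\begin{lemma}\label{lem.basic}
Let $E$ be valid in $T$.
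\begin{enumerate}
\item\label{it.dense} $\prec_\infty$ is the largest dense relation contained in $\prec$.
\item\label{it.sol} If $E$ is solvable in $T$, then $\rk_T(E)=\infty$.
\item\label{it.down} If $\eta\leq\rk_T(E)<\infty$, then some $E[\alpha,\beta]$ has rank $\eta$ in $T$.
\item\label{it.ext} If $T'$ is a consistent theory which implies $T$, possibly in a larger language, then $\rk_{T'}(E)\geq\rk_T(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The decreasing sequence of the $\prec_\xi$ becomes constant, so $\prec_\infty$ is dense.
A dense subrelation of $\prec$ is contained in every $\prec_\xi$ by induction.
This shows~\ref{it.dense}.
If $\chi$ is a solution, then the pairs $(\init,\safe)$, $(\init,\chi)$, $(\chi,\chi)$, $(\chi,\safe)$ form a dense subrelation of $\prec$, which shows~\ref{it.sol}.
In~\ref{it.down} we have ${\prec_\eta}\neq{\prec_{\eta+1}}$, for otherwise ${\prec_\eta}={\prec_\infty}$ and $\rk_T(E)=\infty$.
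Any pair $(\alpha,\beta)$ in the difference is as required.
Finally, \ref{it.ext} holds because, by induction, $\alpha\prec_\xi\beta$ in $T$ implies $\alpha\prec_\xi\beta$ in $T'$.
\end{proof}

Rank $\infty$ is itself a form of solvability.
We consider functions which assign a real number to every state in every model of $T$.
A \emph{step function} is such a function which has finitely many values, each of them taken on a set defined by a state formula.
A function is \emph{approximable} if it is a uniform limit of step functions.
These are the definable predicates of continuous logic~\cite{BenYaacov08}.

\begin{definition}
A \emph{real-valued solution} of $E$ in $T$ is an approximable function $f$ with values in $[0,1]$ which is $1$ on initial states, is $0$ on error states, and satisfies $f(s)\leq f(s')$ for every transition from $s$ to $s'$.

Let $\Dy$ be the set of dyadic rationals in $[0,1]$.
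A \emph{dense chain} for $E$ in $T$ is a family $(\chi_q)_{q\in\Dy}$ of state formulas with $\chi_0=\init$, $\chi_1=\safe$ and $\chi_q\prec\chi_{q'}$ for all $q<q'$.
\end{definition}

The characteristic function of a solution is a real-valued solution.
The proof of the next theorem is that of Urysohn's lemma in Nachbin's version for ordered spaces~\cite{Nachbin65}.

\begin{theorem}\label{thm.real}
For an equation $E$ which is valid in $T$ the following are equivalent:
\begin{enumerate}
\item $\rk_T(E)=\infty$,
\item $E$ has a dense chain in $T$,
\item $E$ has a real-valued solution in $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
From 1 to 2: as $\prec_\infty$ is dense, we can choose the $\chi_q$ by recursion on the denominator of $q$ such that $\chi_{p/2^k}\prec_\infty\chi_{(p+1)/2^k}$ for $0\leq p<2^k$.
By transitivity of $\prec$ this is a dense chain.

From 2 to 3: let $f(s)=1-\inf(\{q\in\Dy\mid s\in\chi_q\}\cup\{1\})$.
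Since the $\chi_q$ increase with $q$, restricting $q$ to multiples of $2^{-k}$ gives a step function within $2^{-k}$ of $f$.
Initial states lie in $\chi_0$ and error states lie in no $\chi_q$.
If there is a transition from $s\in\chi_q$ to $s'$, then $s'\in\chi_{q'}$ for all $q'>q$.
Hence $f(s)\leq f(s')$.

From 3 to 1: let $\alpha\mathrel R\beta$ if there are reals $a<b$ with $\alpha\subseteq\{f\geq b\}$ and $\{f>a\}\subseteq\beta$.
Then $\init\mathrel R\safe$, and $R$ is contained in $\prec$ because $f$ does not decrease along paths.
To see that $R$ is dense, let $a<b$ witness $\alpha\mathrel R\beta$ and pick $a<a'<b'<b$.
Let $g$ be a step function with $|f-g|<(b'-a')/2$ and let $\chi$ define $\{g\geq(a'+b')/2\}$.
Then $\{f\geq b'\}\subseteq\chi\subseteq\{f>a'\}$, so $b'<b$ witnesses $\alpha\mathrel R\chi$ and $a<a'$ witnesses $\chi\mathrel R\beta$.
Now apply Lemma~\ref{lem.basic}/\ref{it.dense}.
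\end{proof}

\section{The dichotomy theorem}\label{sec.main}

Let $\OAG$ be the finite theory of linearly ordered abelian groups with $0<1$ in the language $\{0,1,+,-,<\}$.
In its models we identify the integers with the multiples of $1$.
The order need not be discrete or archimedean.
We will amplify a single failure of interpolation, so we work under the following hypothesis.
\begin{quote}
$(*)$\quad $T$ implies $\OAG$, the equation $E$ is valid in $T$, and $\calM$ is a model of $T$ such that $E$ has no interpolant in $\Th(\calM)$.
\end{quote}

An \emph{effectively closed set} $K$ will be given by an algorithm which lists triples $(i,j,m)$ of natural numbers with $i<j\leq m$.
The intervals $(i/m,j/m)$ of the listed triples are called \emph{gaps}, and $K$ is the complement of their union in $[0,1]$.
Gaps may overlap, and we always have $0,1\in K$.
We will construct an equation $E_K$ whose real-valued solutions give rise to staircases in the following sense.

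\begin{definition}
A \emph{staircase} for $K$ is a continuous non-increasing function $F:[0,1]\to[0,1]$ with $F(0)=1$ and $F(1)=0$ which is constant on every gap.
\end{definition}

The following facts are classical.
The second one is the effective form of a theorem of Hurewicz, see~\cite[Theorem~27.5]{Kechris95} and~\cite{Cenzer98}.

\begin{lemma}\label{lem.closed}
$K$ has a staircase iff $K$ is uncountable.
It is $\Sigma^1_1$-hard to decide whether a given effectively closed set is uncountable.
\end{lemma}
\begin{proof}
A staircase takes all values in $[0,1]$ but only countably many outside of $K$.
Conversely, an uncountable $K$ contains a copy of the Cantor set and thus carries a Borel probability measure $\lambda$ without atoms.
Then $F(t)=\lambda([t,1])$ is a staircase.

It is $\Sigma^1_1$-hard to decide whether a computable tree $A\subseteq\Nat^{<\omega}$ has an infinite branch.
Let $B$ be the binary tree of all prefixes of words $0^{a_1}1b_1\cdots 0^{a_l}1b_l0^a$ with $(a_1,\ldots,a_l)\in A$, $b_1,\ldots,b_l\in\{0,1\}$ and $a\in\Nat$.
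Apart from countably many branches which are eventually $0$, the branches of $B$ code a branch of $A$ together with an arbitrary sequence of bits.
Let $K_l$ be the union of $\{0,1\}$ with those closed intervals of level $l$ of the middle-thirds construction whose address is in $B$.
Listing the components of all sets $[0,1]\setminus K_l$ presents $\bigcap_l K_l$ as an effectively closed set.
It is uncountable iff $A$ has an infinite branch.
\end{proof}

We first describe an auxiliary transition system $H$ with two parameters $n$ and $p$.
It is the disjoint union of two parts.
The first part is the transition system of $E$, which ignores the parameters.
Its initial states are called \emph{start states} and its error states are called \emph{final states}.

The second part has a single start state, in which all registers are $0$.
It runs a non-deterministic counter machine whose possible outputs are the triples $(i,j,m)$ listed for $K$.
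It then computes $in$, $jn$, $mp$ and $m(p+1)$ by repeated addition and moves to a last location.
A state at that location is final if the four results satisfy
\begin{equation}\label{eq.test}
in<mp\quad\text{and}\quad m(p+1)<jn. \tag{$\dagger$}
\end{equation}
Each instruction is expressed by a quantifier-free formula of $\OAG$, and in a run from the start state the counters contain natural numbers.
Since $E$ is valid, the following hold for all elements $n,p$ of a model of $T$.
\begin{itemize}
\item[(H1)] If $H$ has a path from a start state to a final state, then \eqref{eq.test} holds for a listed triple.
\item[(H2)] If \eqref{eq.test} holds for a listed triple, then $H$ has such a path of a length which depends only on the triple.
\end{itemize}

\begin{definition}
Let $\pt(n,p)$ be $1\leq n\land 0\leq p\leq n$ and let $\clk(n,p,c)$ be $0\leq p\land p+1\leq n\land -n\leq c\leq n$.
The equation $E_K$ has the base clause $X(1,0)$, the end clause $X(1,1)\impl\bot$ and the induction clauses
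\begin{align}
\pt(n,p)\land X(n,p)&\impl X(2n,2p),\label{cl.up}\\
\pt(n,p)\land X(2n,2p)&\impl X(n,p),\label{cl.down}\\
\clk(n,p,0)\land X(n,p+1)&\impl X(n,p),\label{cl.left}\\
\clk(n,p,c)\land\mathrm{start}(x)\land X(n,p)&\impl Y(n,p,c,x),\label{cl.in}\\
\clk(n,p,c)\land\clk(n,p,c+1)\land\mathrm{step}(n,p,x,x')\land Y(n,p,c,x)&\impl Y(n,p,c+1,x'),\label{cl.step}\\
\clk(n,p,c)\land\mathrm{final}(x)\land Y(n,p,c,x)&\impl X(n,p+1).\label{cl.out}
\end{align}
Here $x,x'$ range over the states of $H$ and $\mathrm{step}$ defines its transitions.
So $Y$ stands for finitely many predicate variables, one for each predicate variable of $E$ and each location of the second part, and each of \eqref{cl.in}--\eqref{cl.out} stands for finitely many clauses.
\end{definition}

Note that $E_K$ can be computed from the algorithm for $K$.
The state $X(n,p)$ represents the point $p/n$ of the unit interval.
Moving to the left is always possible.
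To move to the right by $1/n$ one has to cross $H$ before the clock $c$ runs out.
The second part of $H$ permits this inside the gaps.
The first part never permits it, and its role is to prevent real-valued solutions from jumping.

\begin{lemma}\label{lem.upper}
Assume $(*)$.
Then $E_K$ is valid in $T$.
If $K$ has a staircase, then $E_K$ has a real-valued solution in $T$.
\end{lemma}
\begin{proof}
For $p=0$ and $n\geq1$ the test \eqref{eq.test} fails.
By (H1), all states which are reachable from $X(1,0)$ therefore have $p=0$, and $E_K$ is valid.

For elements $n,p$ of a model of $T$ with $\pt(n,p)$ define the real number
\[
\rho(n,p)=\sup\{\,i/m\mid i,m\in\Nat,\ m\geq 1,\ in\leq mp\,\}\in[0,1].
\]
Then $in\leq mp$ implies $i/m\leq\rho(n,p)$, and $mp\leq jn$ implies $\rho(n,p)\leq j/m$.
So for fixed $m$ the largest $i/m$ with $in\leq mp$ is within $1/m$ of $\rho(n,p)$, and it is given by a finite first-order case distinction.
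Clearly $\rho(2n,2p)=\rho(n,p)$, $\rho(1,0)=0$ and $\rho(1,1)=1$.
If $\clk(n,p,0)$ holds and $n\geq N$ for a positive integer $N$, then
\begin{equation}\label{eq.close}
0\leq\rho(n,p+1)-\rho(n,p)\leq 1/N,
\end{equation}
because $in\leq m(p+1)$ implies $(Ni-m)n\leq Nmp$.

Call $X(n,p)$ \emph{proper} if $\pt(n,p)$ holds, and call $Y(n,p,c,x)$ proper if $\clk(n,p,c)$ holds.
The initial state, the error state and both ends of every transition are proper.
Call $Y(n,p,c,x)$ \emph{live} if it is reachable from $X(n,p)$ by a transition \eqref{cl.in} followed by transitions \eqref{cl.step}.
Let $F$ be a staircase.
Let $f$ be $0$ on improper states, and on proper states let
\[
f(X(n,p))=F(\rho(n,p)),\qquad
f(Y(n,p,c,x))=\begin{cases}F(\rho(n,p))&\text{if this state is live,}\\ F(\rho(n,p+1))&\text{otherwise.}\end{cases}
\]
Then $f$ is $1$ on the initial state and $0$ on the error state.
The transitions \eqref{cl.up}, \eqref{cl.down} and \eqref{cl.in} preserve $f$.
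The transitions \eqref{cl.left} and \eqref{cl.step} do not decrease $f$, since $F(\rho(n,p+1))\leq F(\rho(n,p))$ and \eqref{cl.step} leads from live states to live states.
A transition \eqref{cl.out} from a state which is not live preserves $f$ by definition.
If it starts in a live state, then by (H1) both $\rho(n,p)$ and $\rho(n,p+1)$ lie in the closure of one gap, so $f$ is again preserved.

It remains to show that $f$ is approximable.
Given $\varepsilon>0$, choose $N$ such that $F$ varies by at most $\varepsilon$ on intervals of length $1/N$.
Define $f'$ like $f$, but treat all proper states $Y(n,p,c,x)$ with $n>N$ as live.
By \eqref{eq.close} we have $|f-f'|\leq\varepsilon$.
For $n\leq N$ the clock allows at most $2N$ consecutive transitions \eqref{cl.step}, so for these states liveness is first-order definable.
Hence $f'$ is given by a first-order case distinction between $0$, $F(\rho(n,p))$ and $F(\rho(n,p+1))$.
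Replacing $\rho$ by its approximation with $m=N$ turns $f'$ into a step function within $2\varepsilon$ of $f$.
\end{proof}

The converse is the central step.
We know nothing about the definable sets of $\calM$ except that none of them is an interpolant of $E$, so we have to turn a discontinuity into such an interpolant.

\begin{lemma}\label{lem.lower}
Assume $(*)$ and let $f$ be a real-valued solution of $E_K$ in $T$.
Then $K$ has a staircase $F$ such that, in $\calM$, we have $F(p/2^k)=f(X(2^k,p))$ for all $k,p\in\Nat$ with $p\leq 2^k$.
\end{lemma}
\begin{proof}
We work in $\calM$.
By \eqref{cl.up} and \eqref{cl.down} the stated identity defines a function $F$ on $\Dy$.
It is non-increasing by \eqref{cl.left}, and $F(0)=1$, $F(1)=0$.
The numbers
\[
d_k=\max_{0\leq p<2^k}\big(F(p/2^k)-F((p+1)/2^k)\big)
\]
do not increase with $k$.
We claim that they tend to $0$.

Suppose instead that $d_k\geq 8\varepsilon>0$ for all $k$.
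Let $g$ be a step function with $|f-g|\leq\varepsilon$.
For elements $n,p$ of $\calM$ and states $x$ of $E$ define
\begin{align*}
Z(n,p)\quad&\text{iff}\quad \clk(n,p,0)\ \text{and}\ g(X(n,p))-g(X(n,p+1))>4\varepsilon,\\
\theta(n,p,x)\quad&\text{iff}\quad g(Y(n,p,0,x))\geq g(X(n,p))-2\varepsilon.
\end{align*}
Both relations are definable without parameters because $g$ is a step function.
By assumption,
\begin{itemize}
\item[(a)] for every $k\in\Nat$ there is a $p$ with $Z(2^k,p)$.
\end{itemize}
Now let $l\in\Nat$ and let $n,p$ be any elements of $\calM$, not necessarily integers, with $Z(n,p)$ and $n\geq l$.
Then:
\begin{itemize}
\item[(b)] If $E$ has a path of length $l$ from an initial state to $x$, then $\theta(n,p,x)$ holds.
\item[(c)] If $E$ has a path of length $l$ from $x$ to an error state, then $\theta(n,p,x)$ fails.
\end{itemize}
For (b), we enter $H$ with the clock at $-l$ and obtain a path from $X(n,p)$ to $Y(n,p,0,x)$.
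Along a path $f$ does not decrease, so $g$ decreases by at most $2\varepsilon$.
For (c), there is a path from $Y(n,p,0,x)$ to $X(n,p+1)$, and hence
\[
g(Y(n,p,0,x))\leq g(X(n,p+1))+2\varepsilon<g(X(n,p))-2\varepsilon.
\]
We remove the parameters $n,p$ by passing to a lower limit along $Z$:
\[
\chi(x)\quad\equiv\quad\exists n\exists p\,\Big(Z(n,p)\land\forall n'\forall p'\,\big(Z(n',p')\land n'\geq n\impl\theta(n',p',x)\big)\Big).
\]
If $x$ is reachable from an initial state in $l$ steps, then (a) provides a pair in $Z$ with $n\geq l$, and by (b) this pair witnesses $\chi(x)$.
Suppose next that an error state is reachable from $x$ in $l$ steps, and let $Z(n,p)$ hold.
There is a pair $(n',p')$ in $Z$ with $n'\geq n$ and $n'\geq l$: take $(n,p)$ itself if $n\geq l$ and use (a) otherwise.
By (c), $\theta(n',p',x)$ fails.
So $\chi(x)$ is false.
Thus $\chi$ is an interpolant of $E$ in $\Th(\calM)$, which contradicts $(*)$ and proves the claim.

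For $t,t'\in\Dy$ with $|t-t'|\leq 2^{-k}$ we have $|F(t)-F(t')|\leq 2d_k$.
So $F$ is uniformly continuous and extends to a continuous non-increasing function on $[0,1]$.
Finally, let $u<v$ be dyadic rationals in a gap.
Choose $k$ such that $2^ku$ and $2^kv$ are integers and $2^k$ exceeds the length provided by (H2) for this gap.
For every integer $p$ with $2^ku\leq p<2^kv$ the test \eqref{eq.test} holds with $n=2^k$.
Entering $H$ with the clock at $0$ we obtain a path from $X(2^k,p)$ to $X(2^k,p+1)$.
Hence $F(u)\leq F(v)$, and so $F(u)=F(v)$.
By continuity $F$ is constant on the gap.
\end{proof}

\begin{lemma}\label{lem.transfer}
Assume $(*)$.
For every effectively closed set $K$ the equation $E_K$ is valid and unsolvable in $T$, and $\rk_T(E_K)=\infty$ iff $K$ is uncountable.
\end{lemma}
\begin{proof}
Applied to the characteristic function of a solution, Lemma~\ref{lem.lower} would give a staircase which takes only the values $0$ and $1$ on $\Dy$.
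This contradicts continuity.
The rest follows from Theorem~\ref{thm.real} and Lemmas~\ref{lem.closed}, \ref{lem.upper} and~\ref{lem.lower}.
\end{proof}

We need three facts from higher recursion theory, see~\cite{Sacks90,Spector61}.
First, iterating an arithmetical operator along a computable ordinal, starting from an arithmetical set and taking intersections at limits, produces a hyperarithmetical set.
Second, every element of the least fixed point of a monotone arithmetical operator on subsets of $\Nat$ enters it at a stage which is a computable ordinal (Spector).
Third, the existence of a hyperarithmetical set with a given arithmetical property is a $\Pi^1_1$ condition (Kleene).

\begin{theorem}\label{thm.main}
Let $T$ imply $\OAG$, and suppose that some equation which is valid in $T$ has no interpolant in some completion of $T$.
Then:
\begin{enumerate}
\item\label{it.unsolv} Some equation of rank $\infty$ in $T$ is not solvable in $T$.
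\item\label{it.hard} Having rank $\infty$ in $T$ is $\Sigma^1_1$-hard, already for the equations of a finite sublanguage.
\item\label{it.ranks} Every computable ordinal is the rank of an equation in $T$.
\end{enumerate}
If in addition $T$ is computably enumerable, then:
\begin{enumerate}
\setcounter{enumi}{3}
\item\label{it.ce} Having rank $\infty$ in $T$ is $\Sigma^1_1$-complete, every rank other than $\infty$ is a computable ordinal, and some equation of rank $\infty$ has no hyperarithmetical dense chain.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $E$ and $\calM$ satisfying $(*)$.
Then \ref{it.unsolv} is Lemma~\ref{lem.transfer} for $K=[0,1]$, and \ref{it.hard} follows from Lemmas~\ref{lem.closed} and~\ref{lem.transfer}.

For~\ref{it.ranks}, consider the finite language of $\OAG$ and $E$.
Let $T_0$ consist of $\OAG$ and of the sentences stating, for each $l$, that $E$ has no path of length $l$ from an initial state to an error state.
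Then $T$ implies $T_0$, and $(*)$ holds for $T_0$, $E$ and the reduct of $\calM$.
As $T_0$ is computably enumerable, the relation $\prec$ in $T_0$ is $\Pi^0_2$, uniformly in the equation.
For a computable ordinal $\xi$ the condition $\rk_{T_0}(E_K)\geq\xi$ on the algorithm for $K$ is therefore hyperarithmetical.
It holds for all uncountable $K$.
Since uncountability is $\Sigma^1_1$-hard, it also holds for some countable $K$.
For this $K$ we have $\rk_T(E_K)\geq\xi$ by Lemma~\ref{lem.basic}/\ref{it.ext} and $\rk_T(E_K)<\infty$ by Lemma~\ref{lem.transfer}.
By Lemma~\ref{lem.basic}/\ref{it.down}, $\xi$ is a rank in $T$.

In~\ref{it.ce}, the relation $\prec$ in $T$ is itself arithmetical, and so is the property of being a dense chain.
By Theorem~\ref{thm.real}, having rank $\infty$ is $\Sigma^1_1$.
If every equation of rank $\infty$ had a hyperarithmetical dense chain, it would also be $\Pi^1_1$, contrary to~\ref{it.hard}.
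The complements of the relations $\prec_\xi$ arise by iterating the monotone arithmetical operator
\[
S\mapsto\{(\alpha,\beta)\mid\alpha\not\prec\beta\text{, or for all }\chi\text{ we have }(\alpha,\chi)\in S\text{ or }(\chi,\beta)\in S\}.
\]
So every pair outside of $\prec_\infty$ lies outside of $\prec_\xi$ for some computable $\xi$.
\end{proof}

\begin{theorem}[Dichotomy theorem]\label{thm.dich}
Let $T$ be a complete theory, in any language, which implies $\OAG$.
Then exactly one of the following holds.
\begin{itemize}
\item[(A)] Every equation which is valid in $T$ has rank $\infty$.
\item[(B)] Every computable ordinal is a rank in $T$, having rank $\infty$ is $\Sigma^1_1$-hard, and some equation of rank $\infty$ is unsolvable.
\end{itemize}
In particular, all equations of rank $\infty$ are solvable in $T$ iff all valid equations are solvable in $T$.
\end{theorem}
\begin{proof}
Suppose that every valid equation has an interpolant.
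Applying this to the equations $E[\alpha,\beta]$ shows that $\prec$ is dense for every $E$, so (A) holds by Lemma~\ref{lem.basic}/\ref{it.dense}.
Otherwise (B) holds by Theorem~\ref{thm.main}.
The alternatives exclude each other because $0$ is a computable ordinal.
The two conditions in the last sentence are the same in case (A) and are both false in case (B).
\end{proof}

\section{Applications to theories of arithmetic}\label{sec.app}

We now check the hypothesis of Theorem~\ref{thm.main} for the arithmetical background theories of Horn clause solving.
Recall that a structure has the \emph{independence property} if there is a formula $\varphi(\bar u,\bar v)$ and there are arbitrarily large finite sets all of whose subsets are cut out by instances $\varphi(\bar u,\bar b)$.
O-minimal structures do not have this property~\cite[Chapter~5]{vandenDries98}.

\begin{corollary}\label{cor.theories}
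Statements \ref{it.unsolv}--\ref{it.ranks} of Theorem~\ref{thm.main} hold in each of the following cases, and so does statement~\ref{it.ce} if $T$ is computably enumerable.
\begin{enumerate}
\item[(i)] $T$ implies $\OAG$ and has a consistent decidable extension.
\item[(ii)] $T$ implies $\OAG$ and has a model without the independence property.
\item[(iii)] $T$ is the empty theory in the language $\{0,1,+,-,<\}$.
\end{enumerate}
In particular all four statements hold for linear integer arithmetic, linear real arithmetic and the theory of real closed fields.
\end{corollary}
\begin{proof}
For disjoint computably enumerable sets $P,Q\subseteq\Nat^2$ consider the following equation.
A counter machine, started with empty counters, generates an arbitrary pair $(u,v)\in P$ and moves to a state $W(u,v)$.
From any state $W(u,v)$ a second machine is started with empty counters, while $u$ and $v$ are kept in separate registers.
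It generates an arbitrary pair in $Q$ and enters an error state if that pair equals $(u,v)$.
This equation is valid in $\OAG$.
In every model of $\OAG$, the $W$-component of an interpolant is true on $P$ and false on $Q$.

In case (i), $T$ has a decidable completion by the effective form of Lindenbaum's lemma.
If $P$ and $Q$ are computably inseparable, then there is no interpolant in that completion.
In case (ii), let $P$ be the set of pairs $(u,v)$ such that the $u$-th binary digit of $v$ is $1$, and let $Q=\Nat^2\setminus P$.
An interpolant in the theory of the given model would witness the independence property.
So Theorem~\ref{thm.main} applies in both cases.

For (iii), take the equations $E_K$ for the theory $\OAG$, which falls under (i), and add the conjunction of the axioms of $\OAG$ to all constraints.
In structures violating these axioms there are then no initial states, error states or transitions.
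So a solution or real-valued solution in $\OAG$ extends to one in the empty theory, by letting it be false or $0$ in such structures, and conversely we can restrict to models of $\OAG$.
Hence the new equations satisfy the conclusion of Lemma~\ref{lem.transfer}, and the proof of Theorem~\ref{thm.main} applies with $T_0=T=\emptyset$.
\end{proof}

In cases (i) and (ii) the equations $E_K$ can be written with quantifier-free linear constraints.
Thus statements \ref{it.unsolv} and~\ref{it.hard} already hold for the linear Horn clauses over linear arithmetic which are used in verification.

Alternative (A) occurs as well.
Let $\PA$ be Peano arithmetic formulated for the integers, i.e., the theory of discretely ordered commutative rings whose non-negative part satisfies the induction scheme.

\begin{proposition}\label{prop.pa}
Let $T$ be a consistent extension of $\PA$ in the same language.
Then every equation which is valid in $T$ has rank $\infty$ in $T$.
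For $T=\PA$ some valid equation is unsolvable.
\end{proposition}
\begin{proof}
As in Theorem~\ref{thm.dich} it suffices to find an interpolant for every valid equation.
We use Rosser's comparison of witnesses.
Let $\chi(x)$ state that, for some $l\geq0$, there is a coded path of length at most $l$ from an initial state to $x$ and there is no coded path of length at most $l$ from $x$ to an error state.
In a model of $\PA$ the coded paths of standard length are exactly the paths.
If $x\in\mu$, then by validity the length of a path to $x$ witnesses $\chi(x)$.
If $x\notin\nu$, then a witness $l$ for $\chi(x)$ would be smaller than the length of a path from $x$ to an error state.
So $l$ would be standard and $x\in\mu$, which contradicts validity.

For the last statement let $\mathrm{Prf}(u)$ express that $u$ codes a $\PA$-proof of $0=1$.
The clauses $X(0)$, $X(u)\impl X(u+1)$ and $\mathrm{Prf}(u)\land X(u)\impl\bot$ form an equation which is valid in $\PA$, since $\PA$ refutes $\mathrm{Prf}(k)$ for each $k\in\Nat$.
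Induction on a solution would prove the consistency of $\PA$ in $\PA$, contradicting G\"odel's second incompleteness theorem.
\end{proof}

In the complete theory of the ordered ring $\Int$, which is the setting for Hoare logic in~\cite[Section~4]{Hetzl21}, coded paths define a solution of every valid equation.
There all notions considered in this paper coincide.

\section{When interpolation suffices}\label{sec.pos}

The construction of Section~\ref{sec.main} needs a continuum of types, represented by the values of $\rho$, and it needs interpolants of growing complexity.
In this section we show that restricting either of the two makes iterated interpolation sufficient for solvability.

Modulo $T$ the state formulas of an equation form a Boolean algebra.
Its Stone space $S$ is the disjoint union of the spaces of types over the empty set, one for the arity of each predicate variable.
If $S$ is scattered, for instance if it is countable, then every point has a Cantor--Bendixson rank.
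By compactness, a non-empty clopen subset then has points of maximal Cantor--Bendixson rank, and only finitely many of them.
The next result is a quantitative counterpart of the fact that closed quasi-orders on scattered compact Hausdorff spaces satisfy Priestley's separation axiom~\cite{Bezhanishvili02}.

\begin{proposition}\label{prop.small}
Suppose that $S$ is scattered and that its points have Cantor--Bendixson rank at most $\gamma$.
If $\rk_T(E)\geq\omega\cdot(\gamma+1)$, then $E$ is solvable in $T$.
\end{proposition}
\begin{proof}
Let the \emph{weight} of a non-empty clopen set be $\omega\cdot\eta+d$, where $\eta$ is the maximal Cantor--Bendixson rank of its points and $d$ is the number of its points of that rank.
The empty set has weight $0$.
If a non-empty clopen set is split into two clopen parts, then one of them has smaller weight.

We show by induction on the weight $w$ of $\beta\land\neg\alpha$ that $\alpha\prec_w\beta$ implies the existence of a $\chi$ with $\alpha\subseteq\chi\prec\chi\subseteq\beta$.
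If $w=0$, then $\alpha$ and $\beta$ are equivalent and we take $\chi=\alpha$.
Otherwise $w=w'+1$, and there is a $\delta$ with $\alpha\prec_{w'}\delta\prec_{w'}\beta$.
One of $\delta\land\neg\alpha$ and $\beta\land\neg\delta$ has weight at most $w'$, and the induction hypothesis applies to the corresponding pair.
As all weights are below $\omega\cdot(\gamma+1)$, the claim applies to $\init$ and $\safe$.
\end{proof}

\begin{example}
In a strongly minimal theory the $k$-types have Cantor--Bendixson rank at most $k$.
So rank at least $\omega\cdot(k+1)$ implies solvability if all predicate variables have arity at most $k$.
This covers algebraically closed fields of a fixed characteristic and the theory of $(\Nat,0,s)$.
In the latter, the clauses $X(0)$, $X(u)\leftrightarrow X(s(s(u)))$ and $X(s(0))\impl\bot$ form an equation of rank $0$, since the even numbers are not definable, cf.~\cite[Example~2]{Hetzl21}.
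So this theory satisfies neither (A) nor (B), and the assumption that $T$ implies $\OAG$ cannot simply be dropped from Theorem~\ref{thm.dich}.
\end{example}

A \emph{template} is a state formula $\theta$ with additional free variables $\bar z$.
Its \emph{instances} in $\calM$ are the sets of states obtained by assigning elements of $\calM$ to $\bar z$.
Jhala and McMillan~\cite{Jhala06} obtain convergence of interpolation by confining the interpolants to a finite set of formulas.
In the structures below, finiteness can be replaced by a template with arbitrary parameters.
We use the theorem of Marker and Steinhorn~\cite{Marker94} in the following form: if $\calM$ is an o-minimal expansion of $(\Real,<)$, then the trace on $\calM$ of a set which is definable with parameters in an elementary extension is definable with parameters in $\calM$.

\begin{proposition}\label{prop.template}
Let $\calM$ be $(\Int,0,1,+,-,<)$ or an o-minimal expansion of $(\Real,0,1,+,-,<)$, and let $\theta$ be a template for $E$.
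Suppose that for every $l$ there are instances $A_0,\ldots,A_l$ of $\theta$ in $\calM$, all between $\init$ and $\safe$, such that each $A_{j+1}$ contains the states of $A_j$ and their successors.
Then $E$ is solvable in $\Th(\calM)$.
\end{proposition}
\begin{proof}
Give the power set of the set of states the product topology, and let $C$ be the closure of the set of instances of $\theta$.
The conditions on $A_0,\ldots,A_l$ define a decreasing sequence of non-empty closed subsets of the compact space $C^\Nat$.
So some infinite sequence $A_0,A_1,\ldots$ in $C$ satisfies all of them.
Its union $A$ lies between $\init$ and $\safe$ and is closed under transitions.
Since $A$ is the limit of the $A_j$, it belongs to $C$.

Thus on every finite set of states $A$ agrees with an instance of $\theta$.
By the compactness theorem, $A$ is the trace on $\calM$ of an instance of $\theta$ in an elementary extension.
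Hence $A$ is definable in $\calM$ with parameters.
Over the reals this is the theorem of Marker and Steinhorn.
Over the integers it follows from quantifier elimination down to linear inequalities and congruences: an element of the extension is an integer or lies above or below all integers, and it has an integer residue modulo every $m\geq1$.

The parameter tuples for which the formula defining $A$ satisfies the clauses of $E$ form a non-empty set which is definable without parameters.
This set contains a tuple which is definable without parameters.
Over the integers this is trivial, and over the reals it is definable choice~\cite[Chapter~6]{vandenDries98}.
Inserting the definition of this tuple gives a solution.
\end{proof}

The hypothesis holds in particular if there are arbitrarily long chains $\init\prec\chi_0\prec\cdots\prec\chi_l\prec\safe$ of instances of one template.
Over the real field, for example, it suffices to bound the number and the degrees of the polynomials in quantifier-free definitions of the $\chi_j$, while the coefficients may be arbitrary.
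By Corollary~\ref{cor.theories} the statement becomes false without such a bound.

\section{Conclusion}

We have compared solving a linear Horn formula equation with interpolating between its least and greatest solutions.
Unlimited iteration of interpolation characterises real-valued solvability.
For the complete decidable theories which imply $\OAG$ this notion lies strictly between solvability and validity, it is $\Sigma^1_1$-complete, and the ranks below it are exactly the computable ordinals.
Hence in these theories the existence of interpolants does not by itself account for the existence of solutions.
Proposition~\ref{prop.template} shows that, in linear integer arithmetic and over o-minimal expansions of the ordered group of reals, a bound on the shape of the interpolants supplies what is missing.

The topological ideas behind Section~\ref{sec.rank} are old.
A real-valued solution is a continuous Lyapunov function on a space of types.
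The description of such functions by a transfinite closure process goes back to Auslander's generalised recurrence~\cite{Auslander64}, and its difference from chain recurrence is treated in~\cite{Akin93}.
Cantor sets and their staircases are standard examples in that theory, and Stralka~\cite{Stralka80} used the Cantor set to obtain a closed order which cannot be separated by clopen upper sets.
Wiseman~\cite{Wiseman15} realises every countable ordinal as the value of a related notion of depth.
In these examples the space and the relation are chosen freely.
In our setting the space is dictated by the theory and the relation has to be given by finitely many clauses.
The contribution of Section~\ref{sec.main} is that an ordered group and one equation without an interpolant suffice to realise every effectively closed set in this way, whatever else is definable.

Two cases remain open.
Theorem~\ref{thm.main} does not cover incomplete theories in which each valid equation has an interpolant in every completion, but not always in the theory itself.
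We have also not considered non-linear Horn formula equations, which need not have a greatest solution.

\end{document}
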